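\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{DF}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\be}{\bm\epsilon}
\newcommand{\bx}{\bm x}
\newcommand{\bX}{\bm X}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Heterogeneous Privacy in Every Normed Space:\\ Minimax Rates and the Law of Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under heterogeneous Differential Privacy (DP), every user names their own privacy level. For the mean of a bounded scalar, Chaudhuri, Miagkov and Courtade found the minimax rate and showed that it saturates: lenient users can be given extra privacy at no cost.
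We study the mean of a distribution on an arbitrary compact set, with error measured in an arbitrary norm.
For every such problem and every vector of $n$ privacy levels at most one, we give a formula for the minimax error that is tight up to a factor $n^{o(1)}$, regardless of dimension. On finite domains it is tight up to polylogarithmic factors for all privacy levels, public data included.
The formula has two terms. The first superposes the scalar saturation phenomenon over all scales. The second depends only on the sum of the privacy levels and does not saturate.
As consequences, we determine when extra privacy is free, and we show that the largest possible gain in mean-squared error from personalizing levels at most one is $n^{1/3+o(1)}$. For scalars this gain is only polylogarithmic.
\end{abstract}

\section{Introduction}

Many statistics that a curator may wish to publish are means of vectors. Histograms, distribution functions, contingency tables, second-moment matrices and answers to a workload of linear queries all have this form, and each comes with its own natural norm. Differential Privacy (DP) \cite{DMNS} quantifies what such a release reveals about an individual. When individuals choose different privacy levels \cite{AGK,JYC}, the curator must decide how to use many well-protected records together with a few loosely protected ones.

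Chaudhuri, Miagkov and Courtade \cite{CMC} answered this question for a bounded scalar. Their estimator caps the privacy levels at a critical value, weights the users in proportion to the capped levels, and adds Laplace noise. It is minimax optimal up to constants, so leniency beyond the cap has no value. They name the multivariate problem as a direction for further work.

Their result raises three questions. What is the minimax rate for a general mean? Is saturation a general law or a feature of one dimension? How much can be gained by treating users differently?

\subsection{Our Contribution}

We answer these questions for a general compact set $\cX$ in a general normed space. For privacy levels $\epsilon_1,\dots,\epsilon_n\le1$, the minimax root-mean-squared error is, up to a factor $n^{o(1)}$,
\begin{equation}\label{eq:intro}
\sup_{k\ge1}\ \gamma_k\,t_k\;+\;\sup_{k\ge1}\ g_k\min\Big\{1,\frac{k}{\sum_i\epsilon_i}\Big\}.
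\end{equation}
Here $g_k$ is the $k$-th entropy number of the convex hull of $\cX$, and $\gamma_k$ is the largest scale at which differences of points of $\cX$ contain a copy of the basis of $\ell_1^k$. The number $t_k$ is the solution of $t\sum_i\min\{\epsilon_i,t\}=k$, truncated at one. The scalar rate of \cite{CMC} is $t_1$. On a finite domain the first term alone gives the rate up to $\mathrm{polylog}(n|\cX|)$, with no restriction on the privacy levels.

The two terms treat lenient users differently. In the first, scale $k$ saturates at its own level $t_k$. In the second, every unit of privacy budget counts equally. This leads to a general law of saturation, valid for all $\cX$ and all privacy levels: \emph{capping the levels is free precisely when the capped total budget still pays for the second term}.

The formula also fixes the value of personalization. Using the best common privacy level can inflate the mean-squared error by a factor of order $n^{1/3}$, and for levels at most one it never inflates it by more than $n^{1/3+o(1)}$.

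There are three limitations. Our estimator is not computationally efficient. Our bounds are not tight to constants, so for scalars \cite{CMC} remains sharper. Finally, when $\cX$ is very large and some privacy levels are also very large, our two bounds on the rate need not match, although the law of saturation still holds.

\subsubsection*{Organization}
Section~\ref{sec:PD} sets up the problem and states the results. Sections~\ref{sec:UB} and~\ref{sec:LB} prove the upper and lower bounds. Section~\ref{sec:OPT} compares them and derives the law of saturation. Section~\ref{sec:Ex} treats baselines and examples, and Section~\ref{sec:Con} concludes. Auxiliary lemmas are in the Appendix.

\subsection{Related Work}

The closest work is \cite{CMC}. Capped affine estimators also arise in the design of data markets \cite{Fallah,Cummings}. Chaudhuri and Courtade \cite{CC} treat empirical means and $\ell_\infty$ frequency estimation. Dong and Ge \cite{DG} settle the univariate Gaussian problem up to logarithms and leave its high-dimensional version open. Cyffers and Ziani \cite{CZ} show that, for a scalar, discarding strict users and giving the rest a common level loses at most $O(\log^2n)$ in mean-squared error against the best affine estimator. They conjecture that the gains remain modest for broader tasks. Theorem~\ref{thm:gain} shows that the gain is already polynomial for vector means.

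With a common privacy level, the geometry of linear queries has been studied extensively \cite{HT,NTZ,BBNS,ENU}. For worst-case workloads under pure DP, Nikolov \cite{Nik} found the optimal Euclidean error. The conjectured rate for maximum error was proved by Fitzsimons \cite{Fit} and attained efficiently by Zou \cite{Zou}. By Theorem~\ref{thm:gain}, running even an optimal algorithm at a common level does not solve the heterogeneous problem.

It is known that a small public sample can remove the dependence on the size of the domain \cite{ABM,BCM}. Our lenient users play a related role, but they must themselves be protected. Dong and Ge \cite{DG} similarly spend the total budget on finding a clipping interval.

Several of our tools are borrowed.
\begin{itemize}
\item The lower bound combines the hybrid argument of \cite{Fallah,CMC} with Assouad's method (cf.\ \cite{ASZ}) and with packing \cite{HT}.
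\item We use the exponential mechanism \cite{MT} with a distance-to-dataset score, as in the reductions from privacy to robustness \cite{HKMN,AUZ}. We run it from coarse to fine scales, in the spirit of \cite{BBNS,HKM}.
\item In Lemma~\ref{lem:select}, the distance-discounted envelope is akin to the extension argument of \cite{BCSZ}. Repeatedly thinning dense neighborhoods is an idea from distributed algorithms \cite{GV}.
\end{itemize}
The step specific to heterogeneous privacy, which produces the two terms in \eqref{eq:intro}, is Lemma~\ref{lem:key}.

\section{Problem Definition and Main Result}\label{sec:PD}

\subsection{Problem Definition}

Let $(E,\|\cdot\|)$ be a real Banach space with closed unit ball $\B$, and let $F$ be the unit ball of its dual. Let $\cX\subset E$ be compact, with at least two points. Put $H=\conv\cX$ and $D=H-H$. A dataset $\bx\in\cX^n$ has sample mean $\bar x$ and convex hull $H_{\bx}$.

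We write $a\wedge b=\min\{a,b\}$ and $\ell=\lceil\log(en)\rceil$, with natural logarithms. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve universal constants only.

\begin{DF}[Heterogeneous DP]
Let $\be\in(0,\infty]^n$. An algorithm $M$ on $\cX^n$ is $\be$-DP if
$\pr\{M(\bx)\in A\}\le e^{\epsilon_i}\pr\{M(\bx')\in A\}$
for every measurable $A$, every $i$ with $\epsilon_i<\infty$, and all $\bx,\bx'$ that differ only in coordinate $i$.
\end{DF}

As in \cite{CMC}, the vector $\be$ is public and the data are i.i.d.\ from an unknown distribution $P$ on $\cX$ with mean $\mu_P$. The minimax risk is
\[
L(\be)=\inf_{M\ \be\text{-DP}}\ \sup_P\ \E\|M(\bX)-\mu_P\|^2 .
\]

The privacy demands enter our results through
\[
\Phi(t)=\sum_{i=1}^n(\epsilon_i\wedge t),\qquad m=\Phi(1),\qquad
t_k=\max\{t\in(0,1]:t\Phi(t)\le k\}\quad(k>0).
\]
The geometry enters through two non-increasing sequences, indexed by integers $k\ge1$:
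\begin{align*}
\gamma_k&=\sup_{v_1,\dots,v_k\in\cX-\cX}\ \min_{\|a\|_1=1}\Big\|\sum_{j=1}^ka_jv_j\Big\|,\\
g_k&=\inf\{u: H\text{ is covered by at most }e^k\text{ balls of radius }u\}.
\end{align*}
Note that $\gamma_1$ is the diameter of $\cX$. Define
\[
S(\be)=\sup_{k\ge1}\gamma_kt_k,\qquad
\Pi(b)=\sup_{k\ge1}g_k\Big(1\wedge\frac kb\Big),\qquad
R(\be)=S(\be)+\Pi(m),
\]
with $\Pi(\infty)=0$.

\subsection{Main Result}

Let $d=\min\{n,\ \dim\mathrm{span}(\cX-\cX),\ \lceil\log|\cX|\rceil\}$ and
\[
\kappa=C\ell^7e^{2\sqrt{\log d}}.
\]
Thus $\kappa$ is polylogarithmic in fixed dimension, and $\kappa=n^{o(1)}$ uniformly over all problems.

\begin{thm}[Minimax Rate]\label{thm:main}
Let $E$ and $\cX$ be as above.

(A) For every $\be\in(0,1]^n$,
\[
R(\be)/224\le\sqrt{L(\be)}\le\kappa R(\be).
\]

(B) If $\cX$ is finite, then for every $\be\in(0,\infty]^n$,
\[
S(\be)/64\le\sqrt{L(\be)}\le C\ell^{11}\log^2|\cX|\;S(\be).
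\]
\end{thm}

The upper bounds are attained by Algorithm~\ref{alg}, whose parameters are fixed in Section~\ref{sec:proofUB}.

\begin{algorithm}[!t]
\caption{Witnessed Private Mean (WPM), for finite $\cX$ with $0\in\cX$}\label{alg}
\begin{algorithmic}
\STATE $y\gets0$, \ $\alpha\gets0$, \ $I\gets\lceil\log_2n\rceil$
\FOR{$k=2^I,2^{I-1},\dots,1$}
\STATE $Y\gets y+s_k(\cN_k-\cN_k)$ \hfill ($\cN_k$ is a fixed net of $H$)
\STATE $y\gets\textsc{Select}(\bx;\,Y,\ \alpha+\rho,\ q_k)$ \hfill (Lemma~\ref{lem:select})
\STATE $\alpha\gets\alpha+8JQ\rho$
\ENDFOR
\STATE \textbf{return} a point of $H$ nearest to $y$
\end{algorithmic}
\end{algorithm}

Write $\be\wedge\tau$ for the vector obtained by capping every level at $\tau$.

\begin{thm}[Law of Saturation]\label{thm:sat}
For every $\be\in(0,\infty]^n$ and $\tau\in(0,1]$,
\[
\sqrt{L(\be)}+\Pi(\Phi(\tau))\ \lesssim\ \sqrt{L(\be\wedge\tau)}\ \lesssim\ \kappa\Big(\sqrt{L(\be)}+\Pi(\Phi(\tau))\Big).
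\]
\end{thm}

Up to the factor $\kappa$, the cap $\tau$ is therefore free if and only if $\Pi(\Phi(\tau))\lesssim\sqrt{L(\be)}$. For the unit interval with $m\ge1$, we have $\Pi(b)\asymp1\wedge1/b$ and $\Phi(t_1)=1/t_1$. The cap $\tau=t_1$ is then free, which is the phenomenon discovered in \cite{CMC}.

Finally, let $L_{\rm uni}(\be)$ be the smallest minimax risk obtainable as follows: choose a level $\tau$, keep some users with $\epsilon_i\ge\tau$, and run any algorithm on them that is $\tau$-DP for all of them.

\begin{thm}[Value of Personalization]\label{thm:gain}
For every $E$, $\cX$ and $\be\in(0,1]^n$,
\[
L_{\rm uni}(\be)\lesssim\kappa^2\ell^2\,n^{1/3}L(\be).
\]
For infinitely many $n$ there are a Euclidean set $\cX$ and a vector $\be\in(0,1]^n$ with $L_{\rm uni}(\be)\gtrsim n^{1/3}L(\be)$.
\end{thm}

\section{Upper Bound}\label{sec:UB}

\begin{thm}[Upper Bound]\label{thm:UB}
For every $\be\in(0,\infty]^n$, we have $\sqrt{L(\be)}\le\kappa R(\be)$.
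\end{thm}

We abbreviate $S=S(\be)$ and $R=R(\be)$. The following facts, valid for $c\ge1$ and $k>0$, are proved in Lemma~\ref{lem:basic} and used throughout:
\begin{equation}\label{eq:t}
1\wedge\sqrt c\,t_k\le t_{ck}\le c\,t_k,\qquad t_k\ge1\wedge\frac km,\qquad t_1\ge n^{-1/2}.
\end{equation}
Also, $t_k\Phi(t_k)=k$ when $k\le m$, and $t_k=1$ if and only if $k\ge m$.

We make four reductions.
\begin{itemize}
\item Replace $\be$ by $\be\wedge1$. This strengthens the privacy constraint and leaves $R$ unchanged.
\item Translate and scale so that $0\in\cX$ and $\cX$ has diameter one. Then $D\subset\B$, every $f\in F$ satisfies $|f|\le1$ on $\cX$, and $S\ge t_1\ge n^{-1/2}$.
\item Assume $m>1$, and hence $n\ge2$. Otherwise $S\ge1$ and a constant estimator suffices.
\item Assume $\cX$ is finite. Otherwise round each record to a finite $1/n$-net of $\cX$ that contains $0$ and a diametral pair. This moves the mean by at most $1/n\le S$ and does not increase $\gamma_k$, $g_k$ or $d$.
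\end{itemize}
An algorithm with finitely many outputs is $\be$-DP exactly when its log-probabilities are $1$-Lipschitz in the metric
\[
d_{\be}(\bx,\bx')=\sum_{i:\,x_i\ne x_i'}\epsilon_i .
\]

\subsection{WPM Motivation}

A private algorithm can favor one dataset over another at distance $k$ by a factor of at most $e^k$. It can therefore rule out about $e^k$ competing answers at that distance. So we ask which sample means can be reached at cost $k$ while the dataset still looks i.i.d.

Strict users are cheap to modify. If only their records were examined, the mean could be moved toward any point of $\cX$. In i.i.d.\ data, however, whatever is common among strict users also appears among lenient users, and these are expensive to modify. Consequently only a fraction of about $k/m$ of the mass can move to places not represented in the original dataset. Any larger change must be a reweighting of records already present, and such reweightings have far smaller entropy.

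\subsection{Typical Datasets}

For a function $\phi$ and a probability vector $w$, write $\nu_{\bx}(\phi)=\frac1n\sum_i\phi(x_i)$ and $\nu^w_{\bx}(\phi)=\sum_iw_i\phi(x_i)$. Let $\clip_{[a,b]}$ denote projection onto $[a,b]$. We use the weights
\[
w^{(k)}_i=\frac{\epsilon_i\wedge t_k}{\Phi(t_k)},\qquad w_i^*=\frac{\epsilon_i}m .
\]
The first family consists of capped weights of the kind used in \cite{CMC}, with one cap for each scale.

\begin{DF}[Typicality]
Fix a sufficiently large universal constant $C_0$. The set $G$ of typical datasets consists of all $\bx\in\cX^n$ that satisfy
\begin{align}
\big|\nu_{\bx}^{w^{(k)}}(\clip_{[a,b]}f)-\nu_{\bx}(\clip_{[a,b]}f)\big|&\le C_0\ell\,t_k(b-a)+C_0\ell^2S,\label{eq:G1}\\
\nu_{\bx}\big((f-b)_+\big)&\le8\,\nu_{\bx}^{w^*}\big((f-b)_+\big)+C_0\ell^3S\label{eq:G2}
\end{align}
for all $f\in F$, all reals $a\le b$, and all integers $1\le k\le m$.
\end{DF}

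The set $G$ does not depend on $P$. It is nonempty because it contains the constant datasets.

\begin{lemma}\label{lem:typ}
For every $P$, we have $\pr\{\bX\in G\}\ge1-2/n$.
\end{lemma}
\begin{proof}
Given its multiset of entries, $\bX$ is a uniformly random ordering of them. For $k\le m$,
\[
\|w^{(k)}\|_2^2\le\max_iw_i^{(k)}\le t_k/\Phi(t_k)=t_k^2/k .
\]
Also $\max_iw_i^*\le1/m$. Apply Lemma~\ref{lem:clip} for each $k$. Then apply Lemma~\ref{lem:tail} with $K=m$, using \eqref{eq:T} and $t_m=1$. The total failure probability is at most $(n+1)/n^2$.
\end{proof}

\begin{lemma}[Witness Lemma]\label{lem:key}
Let $k\ge1$ be an integer, and let $\bx,\bx'\in G$ satisfy $d_{\be}(\bx,\bx')\le k$. Then
\begin{equation}\label{eq:key}
\bar x'-\bar x\ \in\ C\ell\,t_k\,(H_{\bx}-H_{\bx})+8\Big(1\wedge\frac km\Big)D+C\ell^3S\,\B .
\end{equation}
In particular, $\bar x'-\bar x\in C\ell\,t_kD+C\ell^3S\,\B$.
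\end{lemma}
\begin{proof}
If $k>m$, then \eqref{eq:key} holds because $\bar x'-\bar x\in D$. Suppose $k\le m$ and fix $f\in F$. Put $a=\min_if(x_i)$, $b=\max_if(x_i)$ and $\phi=\clip_{[a,b]}f$. We have $f\le\phi+(f-b)_+$ everywhere, and $f=\phi$ on the entries of $\bx$. Hence
\[
f(\bar x'-\bar x)\le\big[\nu_{\bx'}(\phi)-\nu_{\bx}(\phi)\big]+\nu_{\bx'}\big((f-b)_+\big).
\]

The coordinates where the two datasets differ have total $w^{(k)}$-weight at most $k/\Phi(t_k)=t_k$. Applying \eqref{eq:G1} to both datasets bounds the bracket by
\[
(2C_0\ell+1)\,t_k(b-a)+2C_0\ell^2S .
\]

Next, $(f(x_i')-b)_+$ vanishes whenever $x'_i=x_i$. The other coordinates have total $w^*$-weight at most $k/m$, and on them this quantity is at most $\max_Df$. By \eqref{eq:G2} for $\bx'$,
\[
\nu_{\bx'}\big((f-b)_+\big)\le8\frac km\max_Df+C_0\ell^3S .
\]

Consider the compact convex set $A=(2C_0\ell+1)t_k(H_{\bx}-H_{\bx})+8(k/m)D$. Since $b-a$ is the maximum of $f$ on $H_{\bx}-H_{\bx}$, we have shown that
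\[
f(\bar x'-\bar x)\le\max_Af+3C_0\ell^3S\qquad\text{for all }f\in F.
\]
By the Hahn--Banach theorem, $\dist(\bar x'-\bar x,A)\le3C_0\ell^3S$. This is \eqref{eq:key}. The last claim follows from $H_{\bx}-H_{\bx}\subset D$ and \eqref{eq:t}.
\end{proof}

The large coefficient $t_k$ in \eqref{eq:key} multiplies the hull of only $n$ points, whose entropy is controlled by the numbers $\gamma_j$ (Lemma~\ref{lem:cover}). The full body $D$ receives only the coefficient $k/m$. These two pieces give $S$ and $\Pi(m)$.

\subsection{Selecting from a Long List}

The efficient cover suggested by Lemma~\ref{lem:key} depends on $\bx$, so it cannot serve as the list of candidates for an exponential mechanism. A list that is independent of the data may have logarithmic size $d$ times larger. The next lemma closes this gap.

\begin{lemma}\label{lem:select}
Let $\delta$ be a metric on $\cX^n$. Let $q,Q\ge1$ and $\rho>0$, and let $J\ge1$ be an integer. Assume that for every $\bx\in G$ and every integer $j\ge1$,
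\begin{equation}\label{eq:hyp}
\{\bar x':\bx'\in G,\ \delta(\bx,\bx')\le jq\}\ \text{ is a union of at most $e^{jq}$ sets of diameter at most $\rho$.}
\end{equation}
Let $Y\subset E$ be nonempty with $\log|Y|\le qQ^J$, and let $\alpha\ge0$. Then there is an algorithm $\textsc{Select}(\bx;Y,\alpha,q)$ with values in $Y$ that has two properties.

(A) For all $\bx,\bx'\in\cX^n$, its output probabilities differ by a factor of at most $\exp(2^{J+2}\delta(\bx,\bx'))$.

(B) Suppose $\bx\in G$ and $\dist(\bar x,Y)\le\alpha$. With probability at least $1-n^{-2}$, the output lies within $\alpha+6JQ\rho$ of $\bar x'$ for some $\bx'\in G$ with $\delta(\bx,\bx')\le5q+2\ell$.
\end{lemma}
\begin{proof}
Call $\bx$ admissible if $\bx\in G$ and $\dist(\bar x,Y)\le\alpha$. Put $\alpha_i=\alpha+6iQ\rho$. For $i=0,\dots,J$ we construct positive weights $\pi_i$ on $\cX^n\times Y$ such that:
\begin{enumerate}
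\item[(i)] $\log\pi_i(\cdot,y)$ is $(2^{i+1}-2)$-Lipschitz in $\delta$, for every $y$;
\item[(ii)] $\sum_y\pi_i(\bx,y)\le\exp(5qQ^{J-i})$ for every $\bx\in G$;
\item[(iii)] $\sum_{y:\|y-\bar x\|\le\alpha_i}\pi_i(\bx,y)\ge1$ for every admissible $\bx$.
\end{enumerate}
The choice $\pi_0\equiv1$ satisfies all three. Given $\pi_i$ with $i<J$, let $\lambda=qQ^{J-i-1}/\rho$. For $v\in E$, define a probability distribution on $Y$ by
\[
p(y\mid\bx,v)\ \propto\ \pi_i(\bx,y)\exp\big(-\lambda(\|y-v\|-\alpha_i)_+\big),
\]
and set
\[
\pi_{i+1}(\bx,y)=2\max_{\bx'\in G}\ e^{-2\delta(\bx,\bx')}\,p(y\mid\bx,\bar x').
\]

Normalizing at most doubles a logarithmic Lipschitz constant. Thus $\log p$ is $2(2^{i+1}-2)$-Lipschitz in $\bx$ and $2\lambda$-Lipschitz in $v$. The discount factor adds $2$ to the first constant, and taking a maximum preserves it. This gives (i).

For (ii), split $G$ into the shells $(j-1)q\le\delta(\bx,\bx')<jq$. By \eqref{eq:hyp}, the means in shell $j$ fall into at most $e^{jq}$ sets of diameter at most $\rho$. If $v$ is a fixed point of one such set, then $p(y\mid\bx,\bar x')\le e^{2\lambda\rho}p(y\mid\bx,v)$ for every $\bar x'$ in that set. Bounding the maximum by a sum over shells and sets,
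\[
\sum_y\pi_{i+1}(\bx,y)\le2e^{2\lambda\rho}\sum_{j\ge1}e^{jq-2(j-1)q}\le e^{2\lambda\rho+q+2}\le\exp(5qQ^{J-i-1}).
\]

For (iii), take $\bx'=\bx$ in the maximum. By (iii) at level $i$, the normalizing constant of $p(\cdot\mid\bx,\bar x)$ is at least one. By (ii) at level $i$, this distribution gives the set $\{y:\|y-\bar x\|>\alpha_{i+1}\}$ mass at most
\[
\exp(5qQ^{J-i}-6Q\rho\lambda)=\exp(-qQ^{J-i})<\tfrac12 .
\]
This completes the induction.

Now let
\[
s(\bx,y)=\min\{\delta(\bx,\bx'):\bx'\in G,\ \|y-\bar x'\|\le\alpha_J\},
\]
with $\min\emptyset=\infty$. Whether $s(\bx,y)$ is finite does not depend on $\bx$. If it is infinite for all $y$, then no dataset is admissible and we output a fixed point of $Y$. Otherwise we output $y$ with probability proportional to $\pi_J(\bx,y)e^{-s(\bx,y)}$.

When finite, $s(\cdot,y)$ is $1$-Lipschitz, so (i) gives (A). For admissible $\bx$, the normalizing constant is at least one by (iii). By (ii), the outputs with $s(\bx,y)>5q+2\ell$ then have total probability at most $e^{-2\ell}\le n^{-2}$. This gives (B).
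\end{proof}

\subsection{Analysis of WPM}\label{sec:proofUB}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:UB}}]
Take $\cN_k$ from Lemma~\ref{lem:cover}(B), and set
\begin{gather*}
J=\max\{1,\lceil\sqrt{\log_2d}\,\rceil\},\qquad Q=d^{1/J},\qquad \Lambda=(I+1)2^{J+2},\qquad\delta=d_{\be}/\Lambda,\\
q_k=C_1\ell k,\qquad s_k=C_2\Lambda\ell^2t_k,\qquad\rho=C_3\Lambda\ell^5R .
\end{gather*}
The universal integers $C_1,C_2,C_3$ are chosen sufficiently large, in that order.

\emph{Hypotheses of Lemma~\ref{lem:select}.}
Fix a stage $k$, a dataset $\bx\in G$ and an integer $j\ge1$. Put $h=jk\wedge n$ and $B=C_1\Lambda\ell$. Since $n\ge m$, \eqref{eq:t} gives $t_{Bjk}\le Bt_h$. Likewise $1\wedge(Bjk/m)\le B(1\wedge h/m)$. By Lemma~\ref{lem:key}, the set in \eqref{eq:hyp} with $q=q_k$ is contained in
\[
\bar x+C\ell B\,t_h(H_{\bx}-H_{\bx})+8B\Big(1\wedge\frac hm\Big)D+C\ell^3S\,\B .
\]
By Lemma~\ref{lem:cover}(A), the set $t_h(H_{\bx}-H_{\bx})$ is covered by $e^{Ch\ell}$ balls of radius $C\ell^3S$. By the definition of $g_h$, the set $(1\wedge h/m)D$ is covered by $e^{2h}$ balls of radius $4\Pi(m)$. The displayed set is therefore covered by at most $e^{jq_k}$ balls of radius $CB\ell^4R\le\rho/2$. So \eqref{eq:hyp} holds. Moreover,
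\[
\log|Y|\le2\log|\cN_k|\le q_kd=q_kQ^J .
\]

\emph{Privacy.}
The list $Y$ depends on the data only through earlier outputs, and the other parameters do not depend on the data. By Lemma~\ref{lem:select}(A), each of the $I+1$ stages is $\be/(I+1)$-DP. Their composition is $\be$-DP.

\emph{Accuracy.}
Let $\bx\in G$. We show that, unless some call fails the guarantee of Lemma~\ref{lem:select}(B), stage $k$ starts with
\begin{equation}\label{eq:inv}
\bar x-y\in s_kD+\alpha\B .
\end{equation}
This holds at the first stage, where $t_k=1$.

Suppose it holds at stage $k$. By Lemma~\ref{lem:cover}(B), every point of $s_kD$ lies within $Cs_k\ell^3R/t_k\le\rho$ of $s_k(\cN_k-\cN_k)$. Thus $\dist(\bar x,Y)\le\alpha+\rho$. The new value of $y$ is then within $\alpha+\rho+6JQ\rho$ of some $\bar x'$, where $\bx'\in G$ and
\[
d_{\be}(\bx,\bx')\le\Lambda(5q_k+2\ell)\le7C_1\Lambda\ell k .
\]
By \eqref{eq:t}, $t_{7C_1\Lambda\ell k}\le14C_1\Lambda\ell\,t_{k/2}$. The last claim of Lemma~\ref{lem:key} now gives $\bar x-\bar x'\in s_{k/2}D+\rho\B$. Since $2\rho+6JQ\rho\le8JQ\rho$, the invariant \eqref{eq:inv} holds with $k/2$ and the updated $\alpha$.

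After the last stage, $s_{1/2}\le C_2\Lambda\ell^2S\le\rho$. Hence
\[
\|y-\bar x\|\le9(I+1)JQ\rho\lesssim\ell^7J2^JQ\,R\lesssim\ell^7e^{2\sqrt{\log d}}R .
\]
The last step uses $2^JQ\le2\cdot4^{\sqrt{\log_2d}}\le2e^{1.7\sqrt{\log d}}$.

Projecting onto $H$ at most doubles this distance, and it ensures that the error never exceeds one. By Lemma~\ref{lem:typ}, the probability that $\bX\notin G$ or that some call fails is at most $C/n\le CS^2$. Finally, $\E\|\bar X-\mu_P\|^2\lesssim\ell^4S^2$ by Lemma~\ref{lem:mean}. Adding these three contributions proves the theorem.
\end{proof}

\section{Lower Bound}\label{sec:LB}

The reductions of the previous section are not in force here.

\begin{thm}[Lower Bound]\label{thm:LB}
For every $\be\in(0,\infty]^n$,
\[
\sqrt{L(\be)}\ge\max\Big\{\frac{S(\be)}{64},\ \frac{\Pi(\|\be\|_1)}{160}\Big\}.
\]
\end{thm}
\begin{proof}
Let $M$ be $\be$-DP.

\emph{First term.}
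Fix $k$ and vectors $v_j=x_j^+-x_j^-$, $j\in\{1,\dots,k\}$, with $x_j^\pm\in\cX$ and $\|\sum_ja_jv_j\|\ge\gamma\|a\|_1$ for all $a$. Put $t=t_k$ and $\theta=t/8$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ pick $j$ uniformly and return $x_j^\pm$ with probability $(1\pm\theta\sigma_j)/2$. The means of these distributions satisfy
\[
\|\mu_\sigma-\mu_{\sigma'}\|\ge\frac{\theta\gamma}k\,|\{j:\sigma_j\ne\sigma_j'\}| .
\]

Suppose $\sigma$ and $\sigma'$ differ in one coordinate. Then $\mathrm{TV}(P_\sigma,P_{\sigma'})\le\theta/k$ and $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le3\theta^2/k$. Since $t\Phi(t)\le k$,
\[
\sum_{i:\epsilon_i<t}\epsilon_i\le\frac kt,\qquad|\{i:\epsilon_i\ge t\}|\le\frac k{t^2}.
\]
Following \cite{Fallah,CMC}, we switch these two groups from $P_\sigma$ to $P_{\sigma'}$ in turn. For the first group, couple the records optimally, and use that changing record $i$ moves the output law by at most $2\epsilon_i$ in total variation. For the second group, use Pinsker's inequality. The output laws under $P_\sigma^n$ and $P_{\sigma'}^n$ are thus at total variation distance at most
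\[
2\cdot\frac\theta k\cdot\frac kt+\sqrt{\frac12\cdot\frac k{t^2}\cdot\frac{3\theta^2}k}=\frac14+\sqrt{\frac3{128}}<\frac12 .
\]

Draw $\sigma$ uniformly, and let $\hat\sigma$ minimize $\|M(\bX)-\mu_{\hat\sigma}\|$. Each coordinate of $\hat\sigma$ is wrong with probability at least $1/4$. Therefore
\[
\E\|M(\bX)-\mu_\sigma\|\ge\tfrac12\E\|\mu_{\hat\sigma}-\mu_\sigma\|\ge\theta\gamma/8=\gamma t_k/64 .
\]
Now take the supremum over the vectors $v_j$ and over $k$.

\emph{Second term.}
We may assume $b=\|\be\|_1<\infty$. Fix $k$ and $0<u<g_k$. There are more than $e^k$ distributions $P_j'$ on $\cX$ whose means are pairwise more than $u$ apart. Fix $x_0\in\cX$, let $\bx^0=(x_0,\dots,x_0)$, and put $\eta=(1\wedge k/b)/20$. Let $P_j$ return a draw from $P_j'$ with probability $\eta$, and $x_0$ otherwise. The closed balls $A_j$ of radius $\eta u/2$ around the means $\mu_{P_j}$ are disjoint.

Suppose the worst-case root-mean-squared error of $M$ is at most $\eta u/8$. Under $P_j^n$, Markov's inequality gives
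\[
\pr\{M(\bX)\notin A_j\}\le\tfrac1{16},\qquad\pr\{d_{\be}(\bX,\bx^0)>k/2\}\le\tfrac1{10}.
\]
By group privacy, $\pr\{M(\bx^0)\in A_j\}\ge0.8\,e^{-k/2}$. Summing over $j$ gives $1\ge0.8\,e^{k/2}>1$, a contradiction.
\end{proof}

\begin{rem}
The first part uses privacy only through the total variation bound $2\epsilon_i$. This bound also holds under heterogeneous $(\epsilon_i,\delta_i)$-DP with $\delta_i\le\epsilon_i$. So Theorem~\ref{thm:main}(B) holds in that model as well.
\end{rem}

\section{Optimality}\label{sec:OPT}

\subsection{Matching the Bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
If $\be\in(0,1]^n$, then $m=\|\be\|_1$. Part (A) follows from Theorems~\ref{thm:UB} and~\ref{thm:LB}.

For (B), put $d_0=\lceil\log|\cX|\rceil$. Since $e^{2\sqrt{\log d}}\le ed\le ed_0$, it suffices to prove
\[
\Pi(m)\lesssim d_0\ell^4S .
\]
Normalize as in Section~\ref{sec:UB}. If $m\le1$, then $\Pi(m)\le1\le S$. Otherwise let $B=Cd_0\ell$, with $C\ge1$ the constant of Lemma~\ref{lem:cover}(C). By \eqref{eq:t}, it is enough to bound $g_kt_k$ for each $k$.

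If $k<B$, then $g_kt_k\le Bt_1\le BS$. If $k\ge B$, put $j=\lfloor k/B\rfloor\wedge n$. Lemma~\ref{lem:cover}(C) gives $g_k\le C\ell^3S/t_j$, and \eqref{eq:t} gives $t_k\le2Bt_j$. So $g_kt_k\lesssim B\ell^3S$.
\end{proof}

The same argument extends (A) to levels above one at the cost of a further factor $\|\be\|_1/m\le\max_i\epsilon_i$, because
\begin{equation}\label{eq:Pi}
\Pi(b)\le(b'/b)\,\Pi(b')\qquad\text{whenever }b\le b'.
\end{equation}

\subsection{Saturation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sat}}]
The vector $\be\wedge\tau$ has entries at most one and sum $\Phi(\tau)$. The lower bound follows from $L(\be\wedge\tau)\ge L(\be)$ and Theorem~\ref{thm:LB}.

For the upper bound, let $t_k'$ be the analogue of $t_k$ for $\be\wedge\tau$, so that $t_k'\Phi(t_k'\wedge\tau)\le k$. If $t_k'\le\tau$, this gives $t_k'\le t_k$. Otherwise it gives $t_k'\le1\wedge k/\Phi(\tau)$. Since $\gamma_k\le30g_k$ by Lemma~\ref{lem:basic},
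\[
S(\be\wedge\tau)\le S(\be)+30\,\Pi(\Phi(\tau)).
\]
Apply Theorem~\ref{thm:UB} to $\be\wedge\tau$, and use $S(\be)\le64\sqrt{L(\be)}$.
\end{proof}

\section{Baseline Schemes and Examples}\label{sec:Ex}

\subsection{The Best Common Privacy Level}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gain}}]
If $m\le1$, both risks are of order $\gamma_1^2$. So assume $m>1$.

Fix $t\in(0,1]$ and sort the levels in decreasing order. Since $\sum_{i\le n}1/i\le\ell$, some index $N$ satisfies $N(\epsilon_N\wedge t)\ge\Phi(t)/\ell$; this step is as in \cite{CZ}. Let $\bm u$ consist of $N$ copies of $\tau=\epsilon_N\wedge t$. Then
\[
L_{\rm uni}(\be)\le L(\bm u),\qquad N\tau\ge\Phi(t)/\ell,\qquad N\ge\Phi(t)/(t\ell).
\]
The analogue of $t_k$ for $\bm u$ is at most $1\wedge\max\{\sqrt{k/N},\,k/(N\tau)\}$. Using $\gamma_k\le30g_k$ and \eqref{eq:Pi},
\[
R(\bm u)\lesssim\ell\left[\sup_k\gamma_k\Big(1\wedge\sqrt{kt/\Phi(t)}\Big)+\frac m{\Phi(t)}\Pi(m)\right].
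\]

Recall that $\Phi(t_1)=1/t_1$ and $t_k\ge1\wedge\sqrt k\,t_1$. Since $mt_1\le\Phi(t_1)\le m$, both $mt_1$ and $1/(\sqrt m\,t_1)$ are at least one.
\begin{itemize}
\item For $t=t_1$, the bracket is at most $mt_1\,R(\be)$.
\item For $t=1$, the bracket is at most $R(\be)/(\sqrt m\,t_1)$.
\end{itemize}
The smaller of these two factors is at most
\[
(mt_1)^{1/3}(\sqrt m\,t_1)^{-2/3}=t_1^{-1/3}\le n^{1/6}.
\]
Applying Theorem~\ref{thm:main}(A) to $\bm u$ and to $\be$ proves the first claim.

For the second claim, let $n=a^6$ for an integer $a\ge2$. Give $a^4$ users level $1$ and the remaining users level $a^{-3}$. Let $\cX$ be the product of $[0,1]$ with a Euclidean ball of radius $a^{-2}$ and dimension $a^3$.

Estimate the first coordinate from all users by the Laplace mechanism at level $a^{-3}/2$. Its error is $O(a^{-3})$. Estimate the other coordinates from the lenient users at level $1/2$, by adding noise with density proportional to $\exp(-a^6\|z\|/4)$ to their average. This noise has root-mean-squared norm $O(a^{-3})$, and the sampling error is $O(a^{-4})$. So $L(\be)\lesssim a^{-6}$.

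Now consider a common level $\tau$, and apply Theorem~\ref{thm:LB}. If $\tau\le a^{-3}$, the total budget is at most $a^3$. The error is then at least a constant times $g_{a^3}$, and $g_{a^3}\ge a^{-2}/e$ by comparing volumes. If $\tau>a^{-3}$, at most $a^4$ users remain, and the term $\gamma_1t_1$ for them is at least $a^{-2}$. Hence $L_{\rm uni}(\be)\gtrsim a^{-4}\gtrsim n^{1/3}L(\be)$.
\end{proof}

\subsection{Examples}

\textbf{Euclidean ball.}
Let $\cX$ be the unit ball of $\ell_2^p$, with $\be\in(0,1]^n$ and $p\le m$. Orthonormal vectors and random signs show that $\gamma_k\asymp k^{-1/2}$ for $k\le p$, and $\gamma_k=0$ for $k>p$. Volume estimates give $g_k\asymp e^{-k/p}$. Thus
\[
R(\be)\asymp\frac{t_p}{\sqrt p}+\frac p{\|\be\|_1}.
\]
With $p^3$ users at level $1$ and $p^4$ users at level $p^{-3/2}$, this is of order $p^{-2}$.

Compare the vector analogue of the estimator in \cite{CMC}, a weighted average plus noise of density proportional to $e^{-\|z\|/\eta}$. Its worst-case error is of order $\|w\|_2+p\max_iw_i/\epsilon_i$. One of the two groups carries at least half of the weight, so this is at least $p^{-3/2}/2$. That estimator is therefore polynomially suboptimal.

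\textbf{Discrete distributions.}
Let $\cX$ be the standard basis of $\ell_1^p$. Then $\gamma_k=2$ for $k\le p/2$, and $\gamma_k=0$ for $k\ge p$. By Theorem~\ref{thm:main}(B), the minimax error in total variation is $t_p$ up to $\mathrm{polylog}(np)$, for all $\be$.

\textbf{Wasserstein distance.}
Fix $p$ and suppose $m\ge1$. Let $\cX$ consist of the point masses on $[0,1]^p$, normed by duality with Lipschitz functions. Then $\gamma_k\asymp k^{-1/p}$. Well-separated pairs give the lower bound. For the upper bound, rounding to a grid with at most $k$ points makes any $k$ differences linearly dependent.

Round the data to a grid of mesh $1/n$ and apply Theorem~\ref{thm:main}(B), with Theorem~\ref{thm:LB} for the lower bound. For all $\be$, the minimax $W_1$ error is $\sup_kk^{-1/p}t_k$ up to $\mathrm{polylog}(n)$. This equals $t_1$ when $p=1$, and is of order $m^{-1/p}$ when $p\ge2$. On the line the problem saturates as the scalar mean does. From the plane onward, only $\sum_i(\epsilon_i\wedge1)$ matters.

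\section{Conclusion}\label{sec:Con}

For privacy levels at most one, two geometric sequences determine the cost of heterogeneous privacy in every mean estimation problem on a compact set, up to a subpolynomial factor. One part of the cost saturates scale by scale, and the other is paid from the total budget. Three questions remain open. Can the factor $e^{2\sqrt{\log d}}$ be removed? For which sets can the rate be attained in polynomial time? What is the rate on very large domains when some records are public?

\appendix[Lemmas]

\begin{lemma}\label{lem:basic}
The inequalities \eqref{eq:t} hold, and $\gamma_k\le30g_k$ for every $k$.
\end{lemma}
\begin{proof}
The function $\Phi$ is non-decreasing and $\Phi(t)/t$ is non-increasing. So $\psi(t)=t\Phi(t)$ is continuous and increasing, with $\psi(t/c)\le\psi(t)/c$ and $\psi(\sqrt c\,t)\le c\,\psi(t)$. Also $\psi(t)\le mt\wedge nt^2$ for $t\le1$. These facts give \eqref{eq:t}.

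Take $v_j=x_j^+-x_j^-$ with $\|\sum_ja_jv_j\|\ge\gamma\|a\|_1$ for all $a$, where $\gamma>0$. The map
\[
a\mapsto\frac1{2k}\sum_j(x_j^++x_j^-+a_jv_j)
\]
sends $[-1,1]^k$ into $H$. The preimage of a ball of radius $u$ has $\ell_1$-diameter at most $4ku/\gamma$, and so has volume at most $(8eu/\gamma)^k$. If $e^k$ such balls cover $H$, then $e^k(8eu/\gamma)^k\ge2^k$. Hence $\gamma\le4e^2u\le30u$.
\end{proof}

From here on, the reductions of Section~\ref{sec:UB} are in force.

A class of functions \emph{shatters} $z_1,\dots,z_v$ at scale $\beta$ if there are reals $b_i$ such that, for each $\sigma\in\{\pm1\}^v$, some $f_\sigma$ in the class satisfies $\sigma_i(f_\sigma(z_i)-b_i)\ge\beta$ for all $i$. We use the following result of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} (see \cite[Theorem 12.8]{AB}).

\emph{Let $0<u\le1$ and $v\ge1$. If a class of $[-1,1]$-valued functions on $N$ points shatters at most $v$ points at scale $u/4$, then it has a $u$-cover in the supremum norm of size at most $\exp(Cv\log^2(2N/u))$.}

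\begin{lemma}\label{lem:net}
Let $u_k=2\gamma_k+1/n$. On any set of at most $2n$ points of $\cX$, there is a family $F_k$ of at most $\exp(Ck\ell^2)$ functions such that each $f\in F$ is uniformly within $u_k$ of some $f_k\in F_k$.
\end{lemma}
\begin{proof}
If $u_k>1$, the zero function suffices. Otherwise, suppose $F$ shatters $z_1,\dots,z_{2k}$ at scale $\beta=u_k/4$. For each $\sigma$, the functional $f=(f_\sigma-f_{-\sigma})/2$ lies in $F$ and satisfies $\sigma_if(z_i)\ge\beta$ for all $i$. Given $a\in\mathbb R^k$, choose $\sigma_{2j}=-\sigma_{2j-1}$ to be the sign of $a_j$. Then
\[
\Big\|\sum_ja_j(z_{2j}-z_{2j-1})\Big\|\ge2\beta\|a\|_1 .
\]
So $\gamma_k\ge u_k/2$, which is false. The cited result therefore applies with $v=2k$.
\end{proof}

In the next two lemmas, $\nu$ is a distribution on at most $2n$ points of $\cX$. The sequence $Z_1,\dots,Z_N$ is either i.i.d.\ from $\nu$, or a uniformly random ordering of a list with empirical distribution $\nu$. For a probability vector $w$, put $\hat\nu(\phi)=\sum_iw_i\phi(Z_i)$. In both cases,
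\begin{equation}\label{eq:NA}
\E e^{\lambda\hat\nu(\phi)}\le\prod_i\E e^{\lambda w_i\phi(Z_i)}\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
In the second case this holds because a randomly permuted list of real numbers is negatively associated \cite{JP}.

\begin{lemma}\label{lem:clip}
Let $1\le k\le m$ be an integer, and suppose $\|w\|_2^2\le t_k^2/k$. With probability at least $1-n^{-2}$, for all $f\in F$ and $a\le b$,
\[
|(\hat\nu-\nu)(\clip_{[a,b]}f)|\le C\ell\,t_k(b-a)+C\ell^2S .
\]
\end{lemma}
\begin{proof}
Since $|f|\le1$, we may take $a,b\in[-1,1]$. Rounding them to multiples of $1/n$ changes both sides by $O(\ell/n)=O(\ell S)$. So we may assume that they lie on this grid.

Let $k_j=2^jk$, and let $j^*\lesssim\ell$ be the first index with $k_{j^*}\ge m$. With $f_{k_j}$ from Lemma~\ref{lem:net}, put $\phi_j=\clip_{[a,b]}f_{k_j}$ and write
\[
\clip_{[a,b]}f=\phi_0+\sum_{j=1}^{j^*}(\phi_j-\phi_{j-1})+(\clip_{[a,b]}f-\phi_{j^*}).
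\]
As $f,a,b$ vary, the term of index $j\in\{0,\dots,j^*\}$ ranges over at most $\exp(Ck_j\ell^2)$ functions.

Let $\phi$ take values in an interval of length $o$. By \eqref{eq:NA} and Hoeffding's lemma,
\[
\pr\{|(\hat\nu-\nu)(\phi)|>o\|w\|_2z\}\le2e^{-2z^2}.
\]
Take $z=C\ell\sqrt{k_j}$ and a union bound. With probability at least $1-n^{-2}$, every term of index $j$ deviates by at most $C\ell\,2^{j/2}t_k$ times the length of its range.

For $j=0$, this is at most $C\ell\,t_k(b-a)$.

For $j\ge1$, the length is at most $4u_{k_{j-1}}$. Since $k_{j-1}<m$, we have $t_{k_{j-1}}<1$, and so \eqref{eq:t} gives $2^{(j-1)/2}t_k\le t_{k_{j-1}}$. As $u_it_i\le3S$ for all $i$, the term contributes at most $C\ell S$.

The remainder contributes at most $2u_{k_{j^*}}\le6S$, because $t_{k_{j^*}}=1$. Summing these bounds completes the proof.
\end{proof}

For $K\ge1$, define $T(K)=\frac1n+\sup_j\gamma_j(1\wedge j/K)$. By \eqref{eq:t}, $t_K(1\wedge j/K)\le t_j$ for every $j$. Hence
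\begin{equation}\label{eq:T}
t_K\,T(K)\le2S .
\end{equation}

\begin{lemma}\label{lem:tail}
Suppose $\max_iw_i\le1/K$. With probability at least $1-n^{-2}$, for all $f\in F$ and $b\in\mathbb R$,
\[
\nu\big((f-b)_+\big)\le8\,\hat\nu\big((f-b)_+\big)+C\ell^3T(K).
\]
\end{lemma}
\begin{proof}
The case $b>1$ is trivial, and the case $b<-1$ follows from $b=-1$. At a cost of $O(1/n)$, we may take $b\in[-1,1]$ to be a multiple of $1/n$.

Fix a set $A$. Using \eqref{eq:NA} and the bound $1-e^{-z}\ge z/2$ on $[0,1]$, we get $\E e^{-K\hat\nu(A)}\le e^{-K\nu(A)/2}$. So for any $z>0$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:chern}
\nu(A)\le2\hat\nu(A)+2z/K .
\end{equation}

Let $h$ range over the $O(\ell)$ powers of two in $[8/n,2]$. For each $h$, let $j=j(h)$ be the least index with $u_j\le h/4$. It exists because $\cX$ is finite, so that $\gamma_j$ is eventually zero. The set $A=\{f_j-b\ge3h/4\}$ satisfies
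\[
\{f-b\ge h\}\subset A\subset\{f-b\ge h/2\}
\]
on the support of $\nu$. Apply \eqref{eq:chern} with $z=Cj\ell^2$ to all such sets. With probability at least $1-n^{-2}$, for all $f$, $b$ and $h$,
\begin{equation}\label{eq:layer}
\nu\{f-b\ge h\}\le2\hat\nu\{f-b\ge h/2\}+C\ell^2\big(1\wedge j(h)/K\big).
\end{equation}

We claim that $h\,(1\wedge j/K)\lesssim T(K)$ for $j=j(h)$. If $j=1$, this follows from $h\le2\gamma_1$. Otherwise it follows from $h<4u_{j-1}$ and $j\le2(j-1)$.

For $z\le2$ we have
\[
z_+\le\frac{16}n+\sum_hh\,\mathbb I\{z\ge h\},\qquad\sum_hh\,\mathbb I\{z\ge h/2\}\le4z_+ .
\]
Multiplying \eqref{eq:layer} by $h$ and summing over $h$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mean}
For every $P$, we have $\E\|\bar X-\mu_P\|^2\lesssim\ell^4S^2$.
\end{lemma}
\begin{proof}
Let $\bX'$ be an independent copy of $\bX$, and condition on the multiset of all $2n$ points. Apply Lemma~\ref{lem:clip} with $k=1$, $[a,b]=[-1,1]$, and weight $1/n$ on each of the first $n$ points. This is allowed because $1/n\le t_1^2$. It gives $\|\bar X-\bar X'\|\lesssim\ell^2S$ with probability at least $1-n^{-2}$, and the norm is at most one in any case. By Jensen's inequality, $\E\|\bar X-\mu_P\|^2\le\E\|\bar X-\bar X'\|^2\lesssim\ell^4S^2$.
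\end{proof}

\begin{lemma}\label{lem:cover}
Let $1\le k\le2n$ be an integer.

(A) For every $\bx\in\cX^n$, the set $H_{\bx}$ is covered by $e^{Ck\ell}$ balls of radius $C\ell^3S/t_k$.

(B) There is a set $\cN_k$ with $\log|\cN_k|\le Ck\ell d$ such that every point of $H$ lies within $C\ell^3R/t_k$ of $\cN_k$.

(C) The set $H$ is covered by $\exp(Ck\ell\lceil\log|\cX|\rceil)$ balls of radius $C\ell^3S/t_k$.
\end{lemma}
\begin{proof}
A point $v\in H_{\bx}$ is the mean of a distribution $\nu$ on the entries of $\bx$. Apply Lemma~\ref{lem:tail} to $k$ i.i.d.\ draws from $\nu$ with equal weights, and fix an outcome $U$ for which its conclusion holds. Taking $b=\max_Uf$ gives
\[
f(v)\le\max_Uf+C\ell^3T(k)\qquad\text{for all }f\in F .
\]
By the Hahn--Banach theorem and \eqref{eq:T}, $\dist(v,\conv U)\le C\ell^3S/t_k$. There are at most $n^k$ choices of $U$. Each set $\conv U$ lies in the unit ball of a space of dimension at most $k$, so it is covered by $(3n)^k$ balls of radius $1/n$. This proves (A).

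By Lemma~\ref{lem:mean}, every point of $H$ lies within $C\ell^2S$ of $H_{\bx}$ for some $\bx$. Repeating the count with at most $|\cX|^k$ choices of $U$ proves (C).

For (B), consider which quantity attains the minimum in the definition of $d$. If it is $\lceil\log|\cX|\rceil$, use (C). If it is the dimension, cover $H$ by $(3n)^d$ balls of radius $1/n$. If it is $n$, cover $H$ by $e^n$ balls of radius $2g_n$, and note that $g_n\le\Pi(m)$ because $n\ge m$.
\end{proof}

\end{document}
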